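# How many power steps does an extrapolation with Ritz values cost in computing PageRank?

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F15, 65F10, 65C40, 60J22

**Keywords:** PageRank; Arnoldi method; Ritz value; Extrapolation; Weighted inner product

## Abstract

A cycle of the Arnoldi-Extrapolation algorithm of Wu and Wei consists of $m$ Arnoldi steps, $J$ extrapolations based on Ritz values, and $d$ power steps. We ask how many power steps are needed to pay for an extrapolation in the worst case, and whether exact eigenvalues would be cheaper. Let $\alpha$ be the damping factor, and fix $m$ and $J$. If the Arnoldi process is weighted by the current iterate and preceded by a residual test, then for every Google matrix the long-run error factor per cycle is at most $C\alpha^{d/2}(1-\alpha)^{-J/2}$. It is also at most $\alpha^{d}(1-\alpha)^{-J/2}$ up to a polylogarithmic factor. The exponent $1/2$ per extrapolation is sharp for every $m$, whereas with exact eigenvalues it can be as large as $m-1$. With the Euclidean inner product, no number of power steps suffices for all Google matrices: one extrapolation can delete the PageRank vector from an arbitrarily accurate starting vector.

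## 1. Introduction

The PageRank vector $x_*$ is the stationary distribution of the Google matrix

$$A=\alpha S+(1-\alpha)ee^T/n,\qquad 0<\alpha<1,$$

where $S$ is a column-stochastic link matrix of order $n$ and $e=[1,\dots,1]^T$. Apart from the eigenvalue $1$, the spectrum of $A$ lies in the disk of radius $\alpha$ [1]. The power method can therefore be slow when $\varepsilon=1-\alpha$ is small.

Many remedies are known. Quadratic extrapolation [2] and its generalizations [3] combine several power iterates. The Arnoldi-type algorithm [4] minimizes the residual over a Krylov subspace of dimension $m$. The Arnoldi-Extrapolation algorithm of Wu and Wei [5] then uses the subdominant Ritz values of that subspace as shifts during a phase of power steps. The convergence analysis in [5] replaces these Ritz values by the exact eigenvalues, and its main bounds require $A$ to be diagonalizable. Yet the experiments there succeed with very inaccurate Ritz values, and the accuracy that is needed is left as an open problem.

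In this paper we ask a different question. An extrapolation damps some components of the error and magnifies others. *How many power steps are needed to pay for it, and would exact eigenvalues make it cheaper?* For fixed $m$ and $J$, the answers are as follows.

- With an inner product weighted by the current iterate, and a preliminary residual test, an extrapolation costs a factor $O(\varepsilon^{-1/2})$ in the long run. The exponent is sharp for every $m$ (Theorems 2 and 3). Neither diagonalizability nor accuracy of the Ritz values is assumed.
- For this weighted algorithm and a wide range of $n$, the critical number of power steps per extrapolation is asymptotic to $\frac{1}{2\varepsilon}\log\frac1\varepsilon$ as $\alpha\to1$ (Corollary 1). Exact eigenvalues can require $2(m-1)$ times as many (Theorem 4).
- With the Euclidean inner product, the algorithm can fail from arbitrarily accurate starting vectors, whatever the number of power steps (Theorem 5). A test on the residual of the dominant Ritz vector restores local convergence when enough power steps are taken (Proposition 2).

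The closest convergence results that we know concern gradient methods that reuse Ritz values of a symmetric positive definite matrix. Raydan and Svaiter [6] showed that taking each steepest descent step twice is monotone in a norm defined by the inverse matrix. We borrow from them the idea of using negative powers. Linear convergence [7], sharp rates for one delayed Ritz value [8], and superlinear rates for cyclic reuse [9] have since been proved in the symmetric setting. For nonsymmetric matrices, a residual polynomial is reapplied in hybrid GMRES [10]. Our main tool, Theorem 1, bounds the effect of such reuse for nonnormal matrices and any degree, with a constant independent of the order and the condition number.

Section 2 describes the cycle to be analyzed. Section 3 contains the upper bounds, and Section 4 the examples that give the lower bounds. Section 5 concludes.

Arithmetic is exact throughout. We put $s=m-1$ and $M=I-A$, and let $\mathbb P_s$ be the complex polynomials of degree at most $s$. On the subspace $Z=\{z\in\mathbb C^n:e^Tz=0\}$ we have $A=\alpha S$, and $M^{-1}$ denotes the inverse of $M$ on $Z$. The positive constants $c$ and $C$ depend only on $m$ and $J$, and may change from line to line.

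## 2. The Arnoldi-Extrapolation cycle for computing PageRank

Fix integers $m\ge2$, $J\ge1$ and $d\ge0$. Power steps and extrapolations commute, so a cycle can be written as follows.

**Algorithm 1** (*One Arnoldi-Extrapolation cycle*). Given a real vector $x$ with $e^Tx=1$, and an inner product:

1. Run the Arnoldi process for $\mathcal K_m(A,x)=\mathrm{span}\{x,Ax,\dots,A^{s}x\}$.
2. Compute a real minimizer $x^{AT}$ of $\|Mu\|/\|u\|$ over this subspace. If the minimum is zero, return $x_*$.
3. Compute the Ritz values, ordered so that $|\theta_1|\ge\dots\ge|\theta_m|$.
4. Form $A^d\prod_{i=2}^m(A-\theta_iI)^Jx^{AT}$, and scale it to a vector $x^+$ with $e^Tx^+=1$.

With the usual inner product we call this the *Euclidean cycle*. It is the basic cycle of [5, Algorithm 4], where $m=3$ and switching rules select $d$ and $J$.

For a positive vector $w$, let $\langle u,v\rangle_w=\sum_iu_i\bar v_i/w_i$. The *weighted cycle* first replaces $x$ by $Ax$, as often as necessary, until

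$$\|Ax-x\|_\infty\le\varepsilon^2/(6n).\tag{2.1}$$

It then runs Algorithm 1 with $\langle\cdot,\cdot\rangle_x$. The preliminary loop terminates because the power method converges, and it is empty near $x_*$. Proposition 1 will show that (2.1) makes $x$ positive. Weighted Arnoldi processes appear in [11] and, with residual weights for PageRank, in [12]. The norm $\|\cdot\|_{x_*}$ is the usual $\chi^2$ norm for Markov chains [13].

Let $r=Mx\in Z$. When the scaling in Step 4 is possible, we may take $x^{AT}=q(M)x$ with $q\in\mathbb P_s$ and $q(0)=1$. Then

$$r^+=Mx^+=A^dp(M)^Jq(M)r,\qquad p(t)=\prod_{i=2}^m\Big(1-\frac{t}{1-\theta_i}\Big).\tag{2.2}$$

We compare $p$ and $q$ with the GMRES polynomial, which attains

$$\rho=\rho(r)=\min\{\|f(M)r\|:f\in\mathbb P_s,\ f(0)=1\}.$$

Step 2 returns $x_*$ precisely when $\rho=0$. If $\rho>0$, then $f\mapsto\|f(M)r\|$ is a norm on $\mathbb P_s$, because any power of $t$ can be divided out of a polynomial that annihilates $r$. In that case at most one $f\in\mathbb P_s$ satisfies $f(0)=1$ and $f(M)r\perp\mathcal K_s(A,r)$. It is called the FOM polynomial of $r$.

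Let $x^{(k)}$ be the iterate after $k$ cycles. The worst-case local *growth factor* per cycle is

$$G=\limsup_{k\to\infty}\Big(\limsup_{x^{(0)}\to x_*}\frac{\|x^{(k)}-x_*\|}{\|x^{(0)}-x_*\|}\Big)^{1/k}.$$

It does not depend on the norm. For $d$ power steps alone, $G\le\alpha^d$. If $G>1$, there are arbitrarily small initial errors that are magnified by arbitrarily large factors.

## 3. The cost of an extrapolation with Ritz values

### 3.1. Ritz values in the weighted inner product

Suppose that $w>0$ and $\beta Sw\le w$ for some $\beta>0$. The Cauchy–Schwarz inequality gives $|(Su)_i|^2\le(Sw)_i\sum_jS_{ij}|u_j|^2/w_j$. Dividing by $w_i$ and summing over $i$, we obtain

$$\|Az\|_w\le\alpha\beta^{-1/2}\|z\|_w,\qquad z\in Z.\tag{3.1}$$

If $\beta=\alpha$, then on $Z$ we have $\|A\|_w\le\sqrt\alpha$, $\|M\|_w\le2$ and $\|M^{-1}\|_w\le2/\varepsilon$. This applies to $w=x_*$.

**Proposition 1.** *Let $x$ satisfy $e^Tx=1$ and (2.1). Then $|x-x_*|\le x_*/6$ entrywise, and $\alpha Sx\le x$. If the inner product is $\langle\cdot,\cdot\rangle_x$ and $\rho>0$, then Algorithm 1 is well defined, and:*

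1. *$\theta_1=1$, $|\theta_i|\le\sqrt\alpha$ for $i\ge2$, and $p$ is the FOM polynomial of $r$;*
2. *$\|p(M)r\|_x\le\varepsilon^{-1/2}\rho$;*
3. *$\|q(M)r\|_x\le3\rho$.*

**Proof.** We have $(I-\alpha S)x_*=\varepsilon e/n$ and $(I-\alpha S)x=\varepsilon e/n+r$. Since $(I-\alpha S)^{-1}\ge0$ and $|r|\le\varepsilon e/(6n)$, the first two assertions follow. In particular, (3.1) holds with $w=x$ and $\beta=\alpha$.

(1) Since $\langle u,x\rangle_x=e^Tu$, the decomposition $\mathcal K_m(A,x)=\mathrm{span}\{x\}\oplus\mathcal K_s(A,r)$ is orthogonal, and the compression of $A$ is block triangular. Its diagonal blocks are $1$ and the compression $H$ of $A$ to $\mathcal K_s(A,r)$, which has norm at most $\sqrt\alpha$. For $j\le s$, the orthogonal projection of $A^jr$ onto $\mathcal K_s(A,r)$ is $H^jr$. The Cayley–Hamilton theorem now gives $p(M)r\perp\mathcal K_s(A,r)$.

(2) Equip $\mathbb P_s$ with the norm $\|f(M)r\|_x$. Let $\rho_j$ be the minimal residual norm for degree $j$, so that $1/\rho_j$ is the norm of the functional $f\mapsto f(0)$ on $\mathbb P_j$. As $p\perp\mathbb P_{s-1}$, we recover the classical relation [14]

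$$\rho_s^{-2}=\rho_{s-1}^{-2}+\|p(M)r\|_x^{-2}.$$

Multiplying a polynomial by $1-t$ shows that $\rho_s\le\sqrt\alpha\,\rho_{s-1}$. Hence $\|p(M)r\|_x^{-2}\ge\varepsilon\rho^{-2}$.

(3) From $x_i\ge5\varepsilon/(6n)$ and (2.1) we get $\rho^2\le\|r\|_x^2\le\varepsilon^3/30$. Every vector with sum one has norm at least one. Testing Step 2 with the GMRES iterate therefore shows that its minimum $\sigma$ satisfies $\sigma\le\rho\le\varepsilon/4$.

Let $u$ be a minimizer of unit norm, and write $u=(e^Tu)x_*+z$ with $z\in Z$. Then $\|z\|_x\le2\sigma/\varepsilon\le1/2$ and $\|x_*\|_x^2\le6/5$, so $|e^Tu|\ge1/3$. Thus $\|q(M)r\|_x=\sigma/|e^Tu|\le3\rho$. Together with (1), this also shows that the scaling in Step 4 is possible. $\square$

**Remark 1.** The location of the Ritz values gives only $\|p(M)\|_x\le(4/\varepsilon)^s$ on $Z$. Part (2) is much stronger, but it concerns the vector $r$, whereas (2.2) applies $p(M)$ to other vectors. The next subsection closes this gap.

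### 3.2. An inequality for reused polynomials

Call a norm on $Z$ *admissible* if it is induced by an inner product and $\|Az\|\le\|z\|$ for all $z\in Z$. Then $\mathrm{Re}\langle Mz,z\rangle\ge0$. This inequality and invertibility are the only properties of $M$ used in this subsection.

For $\Delta>0$, put

$$R=\Delta(\Delta I+M)^{-1},\qquad T=I-R=MR/\Delta.$$

Since $\|(\Delta I+M)z\|^2\ge\Delta^2\|z\|^2+\|Mz\|^2$, both $R$ and $T$ are contractions in every admissible norm. For a polynomial, define the submultiplicative quantity $|\sum_jc_jt^j|_\Delta=\sum_j|c_j|\Delta^j$. The identity $M^jR^s=\Delta^jT^jR^{s-j}$ gives

$$\|f(M)R^s\|\le|f|_\Delta,\qquad f\in\mathbb P_s.\tag{3.2}$$

We first attach a scale $\delta$ to each residual.

**Lemma 1.** *Fix an admissible norm and $r\in Z$ with $\rho>0$. There is $\delta>0$ such that*

$$\rho\,|f|_\delta\le2\|f(M)r\|\quad\text{for all }f\in\mathbb P_s,\tag{3.3}$$

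*and, for every integer $N\ge1$ and $L=10s(N+s)$,*

$$\rho\le4L^s(L\delta)^N\|M^{-N}r\|.\tag{3.4}$$

**Proof.** The function $\varphi(\delta)=\max\{\rho|f|_\delta:f\in\mathbb P_s,\ \|f(M)r\|=1\}$ is continuous. It equals $1$ at $\delta=0$ and tends to infinity with $\delta$. Choose $\delta$ with $\varphi(\delta)=2$. This gives (3.3).

Let $f$ attain the maximum, so that $\|f(M)r\|=1$, $\rho|f|_\delta=2$ and $\rho|f(0)|\le1$. If $f$ had no zero in the disk $|t|\le2s\delta$, factorization would give

$$|f|_\delta\le\big(1+\tfrac1{2s}\big)^s|f(0)|<2/\rho,$$

a contradiction. Hence $f(t)=(t-\zeta)h(t)$ with $|\zeta|\le2s\delta$. Put $v=h(M)r\ne0$. Applying (3.3) to $h$, we find

$$2=\rho|f|_\delta\le(2s+1)\delta\,\rho|h|_\delta\le2(2s+1)\delta\|v\|.$$

Consequently,

$$\|Mv\|\le|\zeta|\,\|v\|+1\le(4s+1)\delta\|v\|\le5s\delta\|v\|.$$

Now take $\Delta=L\delta$. Then

$$\|v-R^{N+s}v\|\le(N+s)\|Tv\|\le(N+s)\|Mv\|/\Delta\le\|v\|/2.$$

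Moreover, $R^{N+s}v=\Delta^NT^N\,h(M)R^s\,M^{-N}r$. By (3.2) and (3.3),

$$\|v\|\le2\Delta^NL^s|h|_\delta\|M^{-N}r\|\le4\Delta^NL^s\frac{\|v\|}{\rho}\|M^{-N}r\|.$$

Division by $\|v\|$ proves (3.4). $\square$

The following theorem says that polynomials which are nearly optimal on $r$ can be multiplied together at bounded cost, provided that the result is measured after applying a negative power of $M$.

**Theorem 1.** *Let $\|\cdot\|$ and $\|\cdot\|'$ be admissible norms, and put*

$$\mu=\max_{z\ne0}\frac{\|z\|'}{\|z\|}\cdot\max_{z\ne0}\frac{\|z\|}{\|z\|'}.$$

*Let $r\in Z$ have $\rho>0$ in the first norm. Let $J\ge0$, and let $f_0,\dots,f_J\in\mathbb P_s$ satisfy $\|f_i(M)r\|\le\kappa_i\rho$. Put $F=f_0\cdots f_J$ and $D=s(J+1)$. Then for every integer $N\ge\max\{1,sJ\}$,*

$$\|M^{-N}F(M)r\|'\le\Gamma_N\,(1+2^{-N}\mu)\,\kappa_0\cdots\kappa_J\,\|M^{-N}r\|',$$

*where $\Gamma_N=\big(40s(N+D)^2\big)^D$.*

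**Proof.** Take $\delta$ and $L$ from Lemma 1 for the first norm, and now define $R$ and $T$ with $\Delta=2L\delta$. Put $y=M^{-N}r$ and $b_i=2(2L)^s\kappa_i$. By (3.2) and (3.3), the operator $f_i(M)R^s$ has norm at most $b_i$ in both norms. Therefore

$$\|R^DF(M)y\|'\le b_0\cdots b_J\|y\|'.\tag{3.5}$$

On the other hand,

$$T^NF(M)y=\Delta^{-N}R^{N-sJ}\Big(\prod_{i=1}^Jf_i(M)R^s\Big)f_0(M)r.$$

By (3.4), $\Delta^{-N}\|f_0(M)r\|\le2^{-N}4L^s\kappa_0\|y\|\le2^{-N}b_0\|y\|$. Estimating in the first norm and then passing to the second, we obtain

$$\|T^NF(M)y\|'\le2^{-N}\mu\,b_0\cdots b_J\|y\|'.\tag{3.6}$$

We join these estimates by the Chaundy–Bullard identity [15],

$$I=R^D\sum_{j=0}^{N-1}\binom{D-1+j}{j}T^j+T^N\sum_{j=0}^{D-1}\binom{N-1+j}{j}R^j.$$

For scalar $R\in(0,1)$ and $T=1-R$, it says that in Bernoulli trials either the $D$th success or the $N$th failure comes first. It is therefore a polynomial identity.

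The coefficients of the two sums add up to $\binom{N+D-1}{D}$ and $\binom{N+D-1}{D-1}$, so each sum has norm at most $(N+D)^D$. Apply the identity to $F(M)y$ and use (3.5) and (3.6). The result follows from

$$b_0\cdots b_J\le(4L)^D\kappa_0\cdots\kappa_J\le\big(40s(N+D)\big)^D\kappa_0\cdots\kappa_J.\qquad\square$$

### 3.3. Convergence analysis

Let $\gamma$ be the norm of $A$ on $Z$ induced by $\|\cdot\|_{x_*}$. By (3.1), $\gamma\le\sqrt\alpha$ always, and $\gamma\le\alpha$ if $S$ is doubly stochastic.

**Theorem 2.** *For every Google matrix and every real $x^{(0)}$ with $e^Tx^{(0)}=1$, the weighted cycles are well defined, and*

$$\|x^{(k)}-x_*\|_{x_*}\le(4/\varepsilon)^{sJ}\big(C\gamma^d\varepsilon^{-J/2}\big)^k\|x^{(0)}-x_*\|_{x_*}.\tag{3.7}$$

*Moreover, with $\Lambda=2n(d+1)/\varepsilon$ and $D=s(J+1)$,*

$$\|x^{(k)}-x_*\|_{x_*}\le B\big(C\alpha^d\varepsilon^{-J/2}(\log\Lambda)^{2D}\big)^k\|x^{(0)}-x_*\|_{x_*},\tag{3.8}$$

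*where $B$ is independent of $k$ and $x^{(0)}$.*

**Proof.** Preliminary power steps do not increase $\|M^{-N}r\|'$ in any admissible norm $\|\cdot\|'$. So consider a cycle that starts from a vector $x$ satisfying (2.1). We may assume $\rho>0$.

Apply Theorem 1 with first norm $\|\cdot\|_x$, with $f_0=q$, and with $f_1=\dots=f_J=p$. If $N\ge sJ$ and $2^N\ge\mu$, then (2.2) and Proposition 1 give

$$\|M^{-N}r^+\|'\le6\,\Gamma_N\,\varepsilon^{-J/2}\,\|A^d|_Z\|'\;\|M^{-N}r\|'.\tag{3.9}$$

For (3.7), take $\|\cdot\|'=\|\cdot\|_{x_*}$ and $N=sJ$. This is allowed because $\mu\le\sqrt{7/5}$. Iterate (3.9), and use $x-x_*=M^{N-1}(M^{-N}r)$ together with $\|M\|'\|M^{-1}\|'\le4/\varepsilon$.

For (3.8), put $\beta=1-\varepsilon/(d+1)\ge\alpha$, and take $\|\cdot\|'=\|\cdot\|_w$ with

$$w=(1-\beta)(I-\beta S)^{-1}e/n.$$

By (3.1) this norm is admissible, and $\|A^d|_Z\|_w\le\alpha^d\beta^{-d/2}\le2\alpha^d$. All entries of $w$ and $x$ lie in $[1/\Lambda,1]$, so $\mu\le\Lambda$. Choose $N=sJ+\lceil\log_2\Lambda\rceil$. Then $\Gamma_N\le C(\log\Lambda)^{2D}$. Iterating (3.9) and changing norms proves (3.8). $\square$

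**Remark 2.** By (3.7), the weighted algorithm converges for Google matrices of every order as soon as $d\ge\varepsilon^{-1}(J\log\frac1\varepsilon+C)$. The proof also allows adaptive choices $d_k$ and $J_k\le J$, in which case cycle $k$ contributes the factor $C\gamma^{d_k}\varepsilon^{-J_k/2}$. If one extrapolates with $q$ in place of $p$, the same proof removes the factor $\varepsilon^{-J/2}$.

The next lemma describes both cycles near the solution.

**Lemma 2.** *For either cycle, $\|q(M)r\|/\rho\to1$ as $x\to x_*$ through vectors with $\rho>0$.*

*Suppose further that $r/h\to r_0$ as a parameter $h\to0$, where $\rho(r_0)>0$. Then $q$ tends to the GMRES polynomial of $r_0$ in the limiting inner product. For the weighted cycle, $p$ tends to the FOM polynomial of $r_0$. The same holds for the Euclidean cycle if $S$ is doubly stochastic.*

**Proof.** Let $q_G$ be the GMRES polynomial of $r$, and put $u=q_G(M)x$. Since $\|Mu\|\le\|r\|\to0$, we have $u\to x_*$. Thus $\|Mx^{AT}\|/\|x^{AT}\|\le\rho/\|u\|\to0$. The kernel of $M$ is spanned by $x_*$, so $x^{AT}$ can be scaled to have sum one, and then $x^{AT}\to x_*$. Hence

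$$1\le\|q(M)r\|/\rho\le\|x^{AT}\|/\|u\|\to1.$$

By Pythagoras' theorem, $\|(q-q_G)(M)r\|^2=\|q(M)r\|^2-\rho^2=o(h^2)$. The vectors $r_0,\dots,M^sr_0$ are independent, so $q-q_G\to0$, and $q_G$ tends to the GMRES polynomial of $r_0$.

The statement on $p$ for the weighted cycle follows from Proposition 1 and continuity. If $S$ is doubly stochastic, then $x_*\perp Z$ in the Euclidean inner product. The Euclidean Ritz values then tend to $1$ and to the Ritz values on $\mathcal K_s(A,r_0)$, whose moduli are at most $\alpha$. $\square$

Theorem 1 also yields a safeguard for the Euclidean cycle.

**Proposition 2.** *Fix $K\ge1$. In the Euclidean cycle, omit the extrapolations unless $p$ is defined, has real coefficients, and satisfies*

$$\|p(M)r\|_2\le K\|q(M)r\|_2.\tag{3.10}$$

*Then $G\le C_SK^J\alpha^d$, where $C_S$ depends on $S$, $m$ and $J$, but not on $\alpha$. If this bound is less than one, the iteration converges from all starting vectors near $x_*$.*

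**Proof.** The powers of $S$ are bounded, so its Jordan form provides an inner-product norm on $Z$ in which $S$ is a contraction. This norm is admissible for every $\alpha$. Let $\mu_S$ compare it with the Euclidean norm, as in Theorem 1.

Near $x_*$, Lemma 2 gives $\|q(M)r\|_2\le2\rho$. In the new norm we may therefore take $\kappa_0=2\mu_S$ and, if the test is passed, $\kappa_i=2\mu_SK$ for $i\ge1$. Apply Theorem 1 with both norms equal to the new one and $N=sJ$, using $F=q$ if the test fails. It gives $\|M^{-N}r^+\|\le C_SK^J\alpha^d\|M^{-N}r\|$ near $x_*$, and both claims follow. $\square$

**Remark 3.** The vector $p(M)x$ is the Ritz vector for $\theta_1$, so (3.10) needs no further product with $A$. The test concerns the residual of this one vector. It does not require $\theta_2,\dots,\theta_m$ to be close to eigenvalues.

## 4. Examples

The first two examples share a calculation. Let $S$ be a permutation matrix. Then $x_*=e/n$, and the limiting weighted inner product is a multiple of the Euclidean one.

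Choose $m$ distinct eigenvalues $\omega_i\ne1$ of $S$, closed under conjugation, with orthonormal eigenvectors $z_i$ that respect conjugation. Put

$$t_i=1-\alpha\omega_i,\qquad \ell_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i}.$$

Lagrange interpolation gives $f(0)=\sum_i\ell_if(t_i)$ for $f\in\mathbb P_s$. For a real vector $r_0=\sum_ic_iz_i$ with all $c_i\neq0$, we have $\rho(r_0)>0$. Define

$$a_i=\frac{|\ell_i/c_i|^2}{\sum_j|\ell_j/c_j|^2},\qquad\tau=\sum_ia_i\,\mathrm{Re}\,t_i>0.$$

Every positive probability vector $(a_i)$ that is symmetric under conjugation arises in this way. The GMRES and FOM polynomials of $r_0$ are determined by

$$q_0(t_i)=\frac{a_i}{\ell_i},\qquad p_0(t_i)=\frac{a_i\bar t_i}{\ell_i\tau}.\tag{4.1}$$

The first formula is the equality case of the Cauchy–Schwarz inequality. For the second, note that $p_0(0)=1$. Also, for $f\in\mathbb P_{s-1}$, the sum $\sum_i|c_i|^2p_0(t_i)\overline{f(t_i)}$ is a multiple of the conjugate of $\sum_i\ell_it_if(t_i)=0$. The analogous formula for symmetric matrices is used in [9].

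Suppose that $\alpha^d|p_0(t_i)^Jq_0(t_i)|$ has the same value $g$ for all $i$. Start from $x^{(0)}=x_*+hM^{-1}r_0$ and let $h\to0$. By Lemma 2, the limiting cycle multiplies every $|c_i|$ by $g$ and leaves the $a_i$ unchanged. By induction, the ratio of the Euclidean errors after $k$ cycles and at the start tends to $g^k$. Hence

$$G\ge g.\tag{4.2}$$

**Example 1.** A directed cycle shows that the exponent in Theorem 2 cannot be improved.

**Theorem 3.** *Let $\alpha\ge1/2$, and let the link graph be a directed cycle with $n=2m\lceil\varepsilon^{-1/2}\rceil$ pages. Then the weighted algorithm satisfies*

$$c\,\alpha^d\varepsilon^{-J/2}\le G\le C\alpha^d\varepsilon^{-J/2}.$$

*The lower bound also holds for the Euclidean algorithm.*

**Proof.** The upper bound follows from (3.7). For the lower bound, put $\nu=J/(J+1)$ and

$$\Sigma_0=\sum_i|\ell_i||t_i|^{-\nu},\qquad\Sigma_1=\sum_i|\ell_i||t_i|^{-\nu}\,\mathrm{Re}\,t_i.$$

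Choose $a_i=|\ell_i||t_i|^{-\nu}/\Sigma_0$, so that $\tau=\Sigma_1/\Sigma_0$. By (4.1), the hypothesis of (4.2) holds with

$$g=\frac{\alpha^d}{\Sigma_0\Sigma_1^J}.\tag{4.3}$$

Take the eigenvalues $\exp(\pm2\pi\mathrm ik/n)$ for $1\le k\le\lfloor m/2\rfloor$, and add $-1$ if $m$ is odd.

For the nonreal nodes, the numbers $|t_i|$ and $|t_i-t_j|$, $i\neq j$, lie between $c\sqrt\varepsilon$ and $C\sqrt\varepsilon$, and $\mathrm{Re}\,t_i\le C\varepsilon$. The real node $1+\alpha$, if present, is at distance at least $1/2$ from them. Thus $|\ell_i|\le C$ at the nonreal nodes. At the real node, $|\ell_i|\le C\varepsilon^{s/2}\le C\varepsilon$, since $s\ge2$ in that case.

It follows that $\Sigma_0\le C\varepsilon^{-\nu/2}$ and $\Sigma_1\le C\varepsilon^{1-\nu/2}$. Now (4.3) gives $g\ge c\alpha^d\varepsilon^{-J/2}$. $\square$

For a concrete instance, take $m=3$, $J=1$, $\alpha=0.99$ and a cycle of $40$ pages. Then $\Sigma_0\approx2.579$ and $\Sigma_1\approx0.0660$, so $G>5.8\cdot0.99^d$. Even $170$ power steps per extrapolation leave $G>1$.

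Let $d_*(\alpha,n)$ be the least $d_0$ such that the weighted algorithm has $G<1$ for all $d\ge d_0$ and all Google matrices with damping factor $\alpha$ and order at most $n$.

**Corollary 1.** *Fix $m$ and $J$. Let $\alpha\to1$, with $n\ge2m\lceil\varepsilon^{-1/2}\rceil$ and $\log\log n=o(\log\frac1\varepsilon)$. Then*

$$d_*(\alpha,n)=(1+o(1))\,\frac{J}{2(1-\alpha)}\log\frac1{1-\alpha}.$$

**Proof.** The lower bound follows from Theorem 3, since $\log(1/\alpha)\sim\varepsilon$.

For the upper bound, fix $\eta>0$ and suppose that $\varepsilon d\ge(1+\eta)\frac J2\log\frac1\varepsilon$. Then $\log\Lambda\le\log(2n)+5\varepsilon d$, so $\log\log\Lambda=o(\varepsilon d)$ uniformly in such $d$. By (3.8),

$$\log G\le-\frac{\eta}{1+\eta}\,\varepsilon d+o(\varepsilon d),$$

which is negative for $\alpha$ close to one. $\square$

**Example 2.** We now replace $\theta_2,\dots,\theta_m$ by the exact subdominant eigenvalues $\lambda_2,\dots,\lambda_m$, as in the analysis of [5]. They are counted with multiplicity, and ties in modulus are resolved in favor of eigenvalues closer to $1$.

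**Theorem 4.** *Let the link graph consist of $m$ disjoint directed cycles of length $m+1$, and let $\alpha$ be sufficiently close to $1$, depending on $m$. With exact eigenvalues and either inner product,*

$$G\ge c\,\alpha^d\varepsilon^{-(m-1)J}.$$

*On the same graph, the weighted algorithm with Ritz values has $G\le C\alpha^d\varepsilon^{-J/2}$.*

**Proof.** Here $\lambda_2=\dots=\lambda_m=\alpha$, so $p(t)=(1-t/\varepsilon)^s$ in every cycle. Let the $\omega_i$ be the $(m+1)$st roots of unity other than $1$. For small $\varepsilon$ we have $|\ell_i|\le C$ and $|p(t_i)|\ge c\varepsilon^{-s}$.

Choose $a_i$ proportional to $|\ell_i||p(t_i)|^{-J}$. The argument for (4.2), with $p$ in place of $p_0$, gives

$$G\ge\frac{\alpha^d}{\sum_i|\ell_i||p(t_i)|^{-J}}\ge c\,\alpha^d\varepsilon^{-sJ}.$$

The last assertion follows from (3.7). $\square$

**Remark 4.** For $m=3$, the value used in [5], exact eigenvalues thus need asymptotically at least four times as many power steps as Corollary 1 requires. Multiplicity is not the cause. For odd $m$, take a single cycle whose length is a sufficiently large multiple of $m+1$. Then $\lambda_2,\dots,\lambda_m$ are distinct and within $2\varepsilon$ of $1$, and the same proof applies.

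**Example 3.** Finally we show that Theorem 2 is false for the unguarded Euclidean cycle. Embree [16] showed that Ritz shifts can delete a wanted eigenvector of a general matrix. Here this happens for a Google matrix, arbitrarily near the solution and after any prescribed number of power steps.

**Theorem 5.** *Let $0<\alpha<1$, $m\ge2$ and $d_0\ge0$. There is a graph with one outlink per page such that, for all $d\ge0$ and $J\geq1$, the Euclidean cycle applied to $x=A^{d_0}x'$ has the following properties.*

1. *There are probability vectors $x'$ arbitrarily close to $x_*$ for which $\theta_1>1$ and $\theta_2=1$. The vector formed in Step 4 then lies in $Z$, so no later Krylov subspace contains $x_*$, however the vector is scaled.*
2. *There is a nonempty open set of real directions $y\in Z$ with the following property. For $x'=x_*+hy$ and $h\to0$, the vector $x^+$, whenever defined, stays bounded away from $x_*$.*

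**Proof.** Choose an integer $b>4/\alpha^2$. The graph has two identical components. Each consists of a directed cycle with pages $1,\dots,2m$ and of $b$ directed paths with positions $1-d_0,\dots,s$. The last page of each path links to page $s$ of the cycle.

Let $w_j$ be the unit vector that is positive at cycle page $j$ of the first component, takes the opposite value at its copy, and vanishes elsewhere. Define $u_j$ in the same way, with equal entries on the $b$ path pages at position $j$. Then

$$Sw_j=w_{j+1},\qquad Su_j=u_{j+1}\quad(j<s),\qquad Su_s=\sqrt b\,w_s.$$

These vectors change sign when the components are exchanged, whereas $x_*$ is unchanged. So they, and their images under polynomials in $A$, are orthogonal to $x_*$.

Put $r_0=u_1+w_1$. The vectors $(u_j+w_j)/\sqrt2$, $1\le j\le s$, form an orthonormal basis of $\mathcal K_s(A,r_0)$. In this basis the compression of $A$ is triangular, with diagonal $0,\dots,0,\theta$, where $\theta=\alpha\sqrt b/2>1$. Also $\rho(r_0)>0$, because $A^sr_0$ has a component along $w_{s+1}$.

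Let $Y$ be the image under $A^{d_0}$ of the real vectors in $Z$. It contains $r_0$, and it contains the space $Y_0$ of real zero-sum vectors supported on the cycles. For $v\in Y$ near $r_0$ and small $h\ne0$, put

$$x=x_*+hM^{-1}v.$$

Then $x=A^{d_0}x'$ for a probability vector $x'=x_*+O(h)$, and $\mathcal K_m(A,x)=\mathrm{span}\{x,v,\dots,A^{s-1}v\}$. The subspace on the right depends smoothly on $(h,v)$, also at $h=0$.

The Ritz values are therefore close to $\theta,1,0,\dots,0$. The first two are simple, and hence real and smooth in $(h,v)$. At $h=0$ the subspace contains $x_*$, so $\theta_2=1+O(h)$.

(1) Let $\chi_v$ be the characteristic polynomial of the compression of $A$ to $\mathcal K_s(A,v)$. Then $z(v)=\chi_v(A)v$ is orthogonal to that subspace. If also $x^Tz(v)=0$, then $M\chi_v(A)x=hz(v)$ is orthogonal to $\mathcal K_m(A,x)$. Since $\chi_v(A)x\ne0$, this makes $1$ a Ritz value. It thus suffices to find a zero of $x^Tz(v)$.

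The operator $\chi_{r_0}(A)=A^{s-1}(A-\theta I)$ is invertible on $Y_0$. The vector $x_*$ is not constant on the cycles, because only page $s$ receives links from the paths. Hence some $v_1\in Y_0$ satisfies $x_*^T\chi_{r_0}(A)v_1\ne0$. For $v=r_0+\eta v_1$, the symmetry gives

$$x_*^Tz(v)=\eta\,x_*^T\chi_v(A)v_1.$$

This has opposite signs at $\eta=\pm\eta_0$ for small $\eta_0>0$. The same is true of $x^Tz(v)$ for all sufficiently small $h$, so the intermediate value theorem provides a zero.

At this zero $\theta_2=1$. Step 4 then contains the factor $A-I$, whose range is the invariant subspace $Z$.

(2) The restriction of $A$ to $Z$ has $2m$ distinct nonzero eigenvalues, namely $\alpha\omega$ with $\omega^{2m}=1$. Consider those $v\in Y$ near $r_0$ that have a nonzero spectral component for each of them. They form a nonempty open subset of $Y$. Its preimage under $y\mapsto MA^{d_0}y$ is the required set of directions.

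Put $\psi_h(\lambda)=\lambda^d\prod_{i\ge2}(\lambda-\theta_i)^J$. Whenever $x^+$ is defined,

$$x^+-x_*=\frac{h}{\psi_h(1)}\,\psi_h(A)q(M)M^{-1}v.$$

Here $\psi_h(1)=O(h)$. By Lemma 2, $\psi_h(\lambda)q(1-\lambda)$ tends to a nonzero polynomial with at most $2s<2m$ distinct nonzero roots. Hence $\psi_h(A)q(M)M^{-1}v$ has a nonzero limit, and the assertion follows. $\square$

For $\alpha=0.85$, $m=3$ and $d_0=0$, we may take $b=6$. The graph then has $36$ pages, and the spurious Ritz value is $\theta\approx1.04$. The theorem concerns starting vectors near the solution, and makes no claim about the uniform starting vector.

## 5. Conclusion and future work

We have determined the worst-case order, as $\alpha\to1$, of the cost of extrapolating with Ritz values. In the weighted algorithm it is $(1-\alpha)^{-1/2}$ for every fixed Krylov dimension, while exact eigenvalues can cost $(1-\alpha)^{-(m-1)}$. Ritz values do better because their polynomial is fitted to the current residual, and Theorem 1 shows that this advantage survives reuse. In the Euclidean inner product some safeguard is necessary, and (3.10) is one that works locally.

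Several questions remain. The constants obtained from Theorem 1 are very large, so our upper bounds give orders of growth and should not be used to select $d$ at moderate $\alpha$. What are the best constants? Can the logarithmic factor in (3.8), and with it the upper restriction on $n$ in Corollary 1, be removed? Finally, the lower bounds use specially chosen starting vectors. An analysis for typical starting vectors is still needed to explain the speedups observed in [5].
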